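# Active Learning of Classes of Recursive Functions by Total and by Partial Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann attached a class of recursive functions to a projective plane of order $q$, and conjectured that a deterministic learner needs $q^2+q+1$ value queries to identify its members. We ask whether it matters that the learner also halts on functions *outside* the class. It does. Without this requirement the deterministic query complexity is exactly $2q+1$, and the optimal probability of success grows linearly between $q$ and $2q+1$ queries. With this requirement there is a *sharp threshold* at $q\log_2 q$ queries, in every projective plane. Below the threshold the probability of success tends to $0$, and above it tends to $1$. For large $q$, a deterministic learner that always halts needs at most $1.07\,q\log_2 q$ queries. The conjecture fails for every plane other than the Fano plane.

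## 1. Introduction

In inductive inference, a learner receives values of an unknown recursive function and has to find a program for it (cf. Gold [8], and [14] for a survey). In the active setting of Angluin [1] the learner chooses what it is told. We consider *value queries*, where the learner names an argument $x$ and obtains $f(x)$. Such a learner is called a *query inference machine* (abbr. QIM). It may output only one hypothesis, and its complexity is the number of queries asked in the worst case.

Freivalds and Zeugmann [7] compared several types of QIMs on classes $\mathcal U_m$ built from projective planes of order $q$, where $m=q^2+q+1$. A function in $\mathcal U_m$ colors the points of the plane red and blue. Each color carries a program, some line is monochromatic, and the program carried by the color of this line is correct.

They showed that the nondeterministic complexity is $q+1$, and gave ultrametric QIMs with two queries for $q\le 4$. For deterministic QIMs they proved that all $7$ points of the Fano plane must be queried, and conjectured that all $m$ points must be queried in general. They also left open how many queries are needed for a probability of success exceeding $1/2$.

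These classes have a special feature: the answers to the queries are themselves programs, so the learner could *run* them. This is risky, since on a function outside the class none of the programs need halt. Hence we ask the following question. *How many queries does it cost to insist that the learner always halts?*

To make this precise, we fix a Gödel numbering $\varphi$ of the partial recursive functions and write $\mathcal R$ for the set of recursive functions. A computation path of a QIM outputs a program and stops, or is aborted, or is infinite. A probabilistic QIM may branch into finitely many alternatives with rational probabilities.

**Definition 1.** *A QIM* learns a class $\mathcal U$ with probability $p$ with $n$ queries *if for every $f\in\mathcal U$*

(1) *no computation path asks more than $n$ queries,*

(2) *a number $e$ with $\varphi_e=f$ is output with probability at least $p$,*

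(3) *no computation path outputs a number $e$ with $\varphi_e\ne f$.*

For deterministic QIMs we take $p=1$.

**Definition 2.** *A QIM is* total *if, for every $f\in\mathcal R$, all its computation paths on $f$ are finite. We speak of a* partial *QIM if this is not required.*

The two notions are not distinguished in [7]. The lower bound for the Fano plane given there supplies the machine with arbitrary programs and uses that it always responds. So that bound concerns total QIMs.

We show that the two notions behave very differently. Throughout, $\log$ is the logarithm to base $2$.

- For partial QIMs, the deterministic complexity of $\mathcal U_m$ is exactly $2q+1$. The least number of queries giving probability $p>0$ lies between $(1+p)q$ and $(1+p)q+3$.
- For total QIMs, the least number of queries giving probability $p$ is $(1+o(1))\,q\log q$, for *every* fixed $p\in(0,1)$. The deterministic complexity lies between $(1-o(1))\,q\log q$ and $1.07\,q\log q$ for large $q$.

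Under either reading, this disproves the conjecture of [7] and determines asymptotically the number of queries needed for probability above $1/2$.

Totality is known to restrict *what* can be learned in some models, e.g., in consistent learning (cf. [14]) and in iterative learning [9]. Here the class remains learnable, and we determine the increase in cost. Self-describing functions and their use with recursion theorems are classical (cf. Case and Smith [3]).

The underlying combinatorial problem is a promise version of the probe complexity of quorum systems, studied by Peleg and Wool [11]. Querying a variable that occurs in many of the remaining certificates is an idea found in Ehrenfeucht and Haussler [5] and in Fredman and Khachiyan [6]. We use it in Theorem 6. Adaptive queries to a planted structure were studied for cliques by Rácz and Schiffer [12].

Our main work is the lower bound in Theorem 8. Its proof replaces a large set by a small subset before taking a union bound, an idea familiar from Kleitman and Winston [10].

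## 2. Projective Planes and the Classes $\mathcal U_m$

A *projective plane of order* $q\ge2$ has $m=q^2+q+1$ points and equally many lines. Each line has $q+1$ points and each point is on $q+1$ lines. Two distinct lines have exactly one common point, and two distinct points have exactly one common line (cf. [2]). We fix an arbitrary such plane, with points $0,\dots,m-1$. All asymptotic statements refer to $q\to\infty$ and are uniform in the plane.

Suppose there are $s,t\ge1$ such that $f(x)\in\{2^s,3^t\}$ for all $x<m$. We call a point $x$ *red* if $f(x)=2^s$ and *blue* otherwise. A line is red or blue if all its points are. Since lines intersect, a red line and a blue line cannot both exist.

**Definition 3** ([7]). *The class $\mathcal U_m$ consists of all $f\in\mathcal R$ of this form such that either there is a red line and $\varphi_s=f$, or there is a blue line and $\varphi_t=f$.*

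We need the multiple recursion theorem.

**Theorem 1** (cf. Smullyan [13]). *For all partial recursive functions $\psi_1,\dots,\psi_n$ of $n+1$ variables there are $e_1,\dots,e_n\ge1$ such that $\varphi_{e_i}(x)=\psi_i(e_1,\dots,e_n,x)$ for all $i$ and $x$.*

The usual statement allows $e_i=0$. To exclude this, redefine $\psi_i(e_1,\dots,e_n,\cdot)$ for $e_i=0$ to be a fixed constant function different from $\varphi_0$.

At any moment of a computation, let $R$ be the set of lines on which no blue point has been seen. Let $B$ be the set of lines on which no red point has been seen. We call their members the red and the blue *candidates*.

**Lemma 1.** (1) *Every red candidate meets every blue candidate, and none of their common points has been queried.*

(2) *Let the target be in $\mathcal U_m$. If $R=\emptyset$, then $t$ is known and correct. If $B=\emptyset$, then $s$ is known and correct.*

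*Proof.* A queried common point could have neither color. If $R=\emptyset$, then a value $3^t$ has been seen and there is no red line. The other case is symmetric. ∎

All total QIMs constructed below stop according to Assertion (2) as soon as $R$ or $B$ is empty. They abort if the answers are not of the required form.

Besides the inequalities of Markov and Hoeffding, we use two standard bounds.

- *Ville's inequality.* A nonnegative martingale with constant initial value $a>0$ ever exceeds $ua$ with probability at most $1/u$.
- *The Chernoff bound* (cf. [4]). If $X$ is a sum of independent random variables with values in $[0,b]$, and $u\ge6\,\mathbb E X$, then $\Pr[X>u]\le2^{-u/b}$.

## 3. Results

We start with partial QIMs, which can ask the programs where to look.

**Theorem 2.** *There is a partial deterministic QIM learning $\mathcal U_m$ with $2q+1$ queries.*

*Proof.* The QIM queries a line $\ell$. If $\ell$ is monochromatic, it outputs the corresponding program. Otherwise it knows both $s$ and $t$, and performs the following *test*.

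It runs $\varphi_s$ and $\varphi_t$ in parallel until one of them has converged on all of $0,\dots,m-1$. This must happen, since one of them is the target $f$. By symmetry, suppose that $\varphi_s$ converges first.

If $\varphi_s$ is not constantly $2^s$ on any line, the QIM outputs $t$. Otherwise it picks a line $L$ on which $\varphi_s$ is constantly $2^s$ and queries $L$. It outputs $s$ if $L$ is red, and $t$ if not.

If $s$ is output, a red line has been seen, so $s$ is correct. If $f$ has a red line, then $\varphi_s=f$, so $L$ exists and is red. Hence $t$ is output only if $f$ has no red line, and then $t$ is correct.

Since $L$ meets $\ell$, at most $2q+1$ points are queried. ∎

For the Fano plane this gives $5$ queries. Thus totality cannot be dropped from the lower bound of $7$ in [7].

**Theorem 3.** *For $2\le j\le q+1$ there is a partial probabilistic QIM learning $\mathcal U_m$ with probability $j/(q+1)$ with $q+1+j$ queries.*

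*Proof.* Query a uniformly random $j$-element subset of a fixed line $\ell$. If both colors appear, perform the test from the previous proof. Otherwise query the rest of $\ell$, output the corresponding program if $\ell$ is monochromatic, and abort if it is not.

An abort is possible only if $\ell$ has $r$ red points with $1\le r\le q$. By convexity, its probability is

$$\frac{\binom rj+\binom{q+1-r}{j}}{\binom{q+1}{j}}\le\frac{\binom qj}{\binom{q+1}j}=1-\frac j{q+1}.\qquad ∎$$

**Theorem 4.** *Let $j\ge0$. If a partial QIM learns $\mathcal U_m$ with probability $p$ with $q+j$ queries, then $p\le j(q+1)/m$. In particular, no deterministic QIM learns $\mathcal U_m$ with $2q$ queries.*

*Proof.* Let $M$ be such a QIM. By Theorem 1 there are a program $t$ and programs $s_L$, one for each line $L$, which behave as follows.

The program $s_L$ computes the function $f_L$ that equals $2^{s_L}$ on $L$, equals $3^t$ on all other points, and is $0$ for $x\ge m$. Thus $f_L\in\mathcal U_m$.

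The program $t$ searches for a line $L$ and a finite path of $M$ on $f_L$ that outputs a hypothesis without having queried all of $L$. If it finds them, let $S\subsetneq L$ be the set of points of $L$ queried on this path. Then $\varphi_t$ equals $2^{s_L}$ on $S$, equals $3^t$ on all other points, and is $0$ for $x\ge m$.

Suppose that the search succeeds. Any other line through a point of $L\setminus S$ is blue for $\varphi_t$, so $\varphi_t\in\mathcal U_m$. The path found is also a path of $M$ on $\varphi_t$. As $\varphi_t\ne f_L$, its hypothesis is wrong for one of these functions, a contradiction.

Consequently, every successful path on $f_L$ queries all $q+1$ points of $L$. So one of its first $j$ queries lies on $L$. Until its first query on $L$, the QIM behaves as it does on the function $g$ that equals $3^t$ on all points and $0$ elsewhere. Hence

$$p\le\Pr[\text{one of the first } j \text{ queries of } M \text{ on } g \text{ lies on } L].$$

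Summing over all lines gives $mp\le j(q+1)$. For $j=q$ this yields $p<1$. ∎

**Corollary 1.** *Let $0<p\le1$. The least number of queries with which a partial QIM learns $\mathcal U_m$ with probability $p$ lies between $(1+p)q$ and $(1+p)q+3$.*

*Proof.* Apply Theorem 4, and Theorem 3 with $j=\max\{2,\lceil p(q+1)\rceil\}$. ∎

We now turn to total QIMs. First we show that the Fano plane is the only plane in which they must query every point.

**Theorem 5.** *For $q\ge3$ there is a total deterministic QIM learning $\mathcal U_m$ with $m-1$ queries.*

*Proof.* Query a line $\ell$. If it is monochromatic, we are done. Otherwise query a point $x\notin\ell$, and choose $y\in\ell$ whose color differs from that of $x$. The line through $x$ and $y$ is not a candidate, and it has $q-1\ge2$ unqueried points. Let $z_1,z_2$ be two of them, and query all points of the plane except these two.

Suppose that $R$ and $B$ are still nonempty. No candidate contains both $z_1$ and $z_2$. So Lemma 1 implies that all candidates contain the same $z_i$. Querying it empties $R$ or $B$. ∎

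For large $q$ much more can be saved. The next lemma provides a line whose points split the red and the blue candidates in nearly the same proportions.

**Lemma 2.** *Let $K\ge1$ and $|R|,|B|\ge Kq$. One can find a line $\ell$ such that, whatever the colors on $\ell$ are, the sets $R',B'$ of candidates remaining after querying $\ell$ satisfy*

$$\frac{|R'|}{|R|}+\frac{|B'|}{|B|}\le1+\frac1q+\frac1{\sqrt K}.$$

*Proof.* Let $r(x)$ and $b(x)$ be the fractions of $R$ and of $B$ passing through $x$. A line of $R'$ contains a red point of $\ell$, and a line of $B'$ contains a blue one. So the left-hand side is at most $\sum_{x\in\ell}\max\{r(x),b(x)\}$. We choose $\ell$ to minimize this sum.

Put $u=\mathbf 1_R/|R|-\mathbf 1_B/|B|$. Since $\sum_Lu(L)=0$, we have

$$\sum_x(r(x)-b(x))^2=\sum_{L,L'}u(L)u(L')\,|L\cap L'|=q\sum_Lu(L)^2\le\frac2K.$$

Both $r$ and $b$ sum to $q+1$. The Cauchy–Schwarz inequality therefore gives

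$$\sum_x\max\{r(x),b(x)\}\le q+1+\sqrt{m/(2K)}.$$

The average of our sum over all lines is $(q+1)/m$ times the left-hand side. It remains to note that $(q+1)^2/m\le1+1/q\le2$. ∎

The next two QIMs have a common *first phase*. Let $q$ be large, and put $K=\sqrt{\log q}$ and $\delta=1/q+1/\sqrt K=o(1)$. As long as $|R|,|B|\ge Kq$, query a line given by Lemma 2.

Each such round multiplies $|R||B|$ by at most $((1+\delta)/2)^2$. Let $k+1$ be the number of rounds, and let $R_k,B_k$ be the sets of candidates before the last round. From $q^2\le|R_k||B_k|\le m^2((1+\delta)/2)^{2k}$ we obtain

$$k\le(1+o(1))\log q. \tag{1}$$

By symmetry we assume below that $|B|<Kq$ after the first phase.

**Theorem 6.** *For all sufficiently large $q$ there is a total deterministic QIM learning $\mathcal U_m$ with $1.07\,q\log q$ queries.*

*Proof.* After the first phase, repeatedly take a line $L\in B$ and query an unqueried point of $L$ that lies on as many red candidates as possible. By Lemma 1, this point lies on at least $\max\{1,|R|/(q+1)\}$ of them.

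A red answer removes $L$ from $B$, so there are fewer than $Kq$ red answers. A blue answer removes all red candidates through the point. Hence there are at most $(q+1)\ln(|R_k|/q)+q+1$ blue answers. The total number of queries is thus at most

$$(q+1)\bigl(k+\ln(|R_k|/q)\bigr)+o(q\log q).$$

Let $c=0.543$, so that $(1+c)\ln(1+c)-c\ln c>1$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1+\delta$, the weighted inequality of arithmetic and geometric means gives

$$\alpha\beta^c\le(1+\delta)^{1+c}\frac{c^c}{(1+c)^{1+c}}\le e^{2\delta-1}.$$

We apply this to the first $k$ rounds. Since $|B_k|\ge q$,

$$\frac{|R_k|}q\le\frac{|R_k|}q\Bigl(\frac{|B_k|}q\Bigr)^c\le\Bigl(\frac mq\Bigr)^{1+c}e^{(2\delta-1)k}.$$

Together with (1), this gives $k+\ln(|R_k|/q)\le(1.543+o(1))\ln q$. Finally, $1.543\ln2<1.07$. ∎

With random choices, the cost of the second phase becomes negligible.

**Theorem 7.** *For every fixed $\varepsilon>0$ there is a total probabilistic QIM learning $\mathcal U_m$ with probability $1-o(1)$ with $(1+\varepsilon)\,q\log q$ queries.*

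*Proof.* By (1), the first phase takes at most $(1+o(1))\,q\log q$ queries. Afterwards every line has a queried point, so $R\cap B=\emptyset$.

Now repeat the following step. Take a line $L\in B$. With probability $1/q$, query all of $L$. Otherwise choose $L'\in R$ uniformly at random and query the point $L\cap L'$. Every step asks a new point, so the procedure terminates. Given the past, the expected cost of a step is at most $2$.

Let $\gamma=(\log q)^{-1/4}$. For a given step, let $\omega$ be the fraction of the red candidates that meet $L$ in a point that is in fact red. We distinguish two kinds of steps.

If $\omega\ge\gamma$, then $L$ leaves $B$ with probability at least $\gamma$. So the expected number of these steps is at most $Kq/\gamma$.

If $\omega<\gamma$, then with probability at least $1/q$ the step multiplies $|R|$ by less than $\gamma$. Such a decrease can occur at most $1+\log m/\log(1/\gamma)$ times. So the expected number of these steps is at most $q\,(1+\log m/\log(1/\gamma))$.

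Both bounds are $o(q\log q)$. The QIM aborts when its budget is exhausted, and by Markov's inequality this has probability $o(1)$. By Lemma 1, every output is correct. ∎

Our main result says that slightly fewer queries are of almost no use.

**Theorem 8.** *Let $0<\varepsilon<1$ be fixed. A total probabilistic QIM can learn $\mathcal U_m$ with $(1-\varepsilon)\,q\log q$ queries only with probability $o(1)$. Even if Condition (3) of Definition 1 is dropped, the probability is at most $1/2+o(1)$.*

We shall hide a red and a blue line in a random coloring, so that the color of their common point decides which program is correct. A line stands out from the random background only when about $\log q$ of its points have been seen. An average line receives only about $(1-\varepsilon)\log q$ queries. The difficulty is to show that an adaptive learner cannot direct noticeably more than this average to the hidden lines.

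For the next five lemmata let $q$ be large, and put

$$T=\lfloor(1-\varepsilon)q\log q\rfloor,\quad h=\lfloor(1-\tfrac\varepsilon2)\log q\rfloor,\quad H=\lceil\log^2q\rceil,\quad \rho=H^{-6},\quad \Gamma=12\rho^2H^2q.$$

A *strategy* is a deterministic decision tree that asks for the colors of exactly $T$ distinct points $x_1,\dots,x_T$. We fix a strategy; all estimates will be uniform in it. Write $\sigma_i=1$ if $x_i$ is red and $\sigma_i=-1$ if it is blue. For now, the $\sigma_i$ are independent and uniform. Let $Y$ be the set of queried points that are red.

Let $k_i(L)=|L\cap\{x_1,\dots,x_i\}|$. Step $i$ is *early on $L$* if $x_i\in L$ and $k_i(L)\le h$. For a set $A$ of points we define the *weight*

$$w_i^A(L)=\prod_{\substack{j\le i,\ x_j\notin A\\ j\text{ early on }L}}(1+\sigma_j).$$

We omit $A$ if it is empty and $i$ if $i=T$, and we drop the braces around small sets $A$. The weights $\bar w$ are defined in the same way with $1-\sigma_j$. All weights lie between $0$ and $2^h\le q^{1-\varepsilon/2}$.

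**Lemma 3.** *With probability $1-O(m^{-3})$ we have $|Y|=(\frac12+o(1))T$ and, uniformly for all points $x$ and all $i\le T$,*

$$\sum_{L\ni x}w_i^x(L)=(1+o(1))q,\qquad\sum_{L\ni x}w_i(L)\le3q,\qquad\sum_Lw_i(L)\le(1+o(1))q^2.$$

*The same holds for $\bar w$.*

*Proof.* The assertion about $Y$ follows from Hoeffding's inequality.

Fix $x$ and let $\lambda=\pm2^{-h}/H$. The point $x_i$ is determined by the earlier answers. If $x_i=x$, then step $i$ changes no weight $w^x(L)$. Otherwise it changes $w^x(L)$ for at most one line $L$ through $x$, by the factor $1+\sigma_i$. Hence $\prod_{L\ni x}(1+\lambda w_i^x(L))$ is a positive martingale. By Ville's inequality, with probability at least $1-m^{-4}$ it never exceeds $m^4e^{\lambda(q+1)}$.

Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we then obtain

$$\Bigl(\lambda-\frac{|\lambda|}H\Bigr)\sum_{L\ni x}w_i^x(L)\le\lambda(q+1)+4\ln m.$$

Here $(\ln m)/|\lambda|=o(q)$. The two signs of $\lambda$ and a union bound over $x$ give the first estimate.

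The second estimate follows from $w_i\le2w_i^x$. Moreover, $w_i=w_i^x$ for all but at most $T$ points $x$. Summing over $x$ gives

$$(q+1)\sum_Lw_i(L)\le(m+T)(1+o(1))q,$$

which is the third estimate. The proof for $\bar w$ is symmetric. ∎

Next we bound the weight of the lines spanned by a set of points, for all sets simultaneously. A single answer could change this weight too much. In that case we set aside the lines concerned.

**Lemma 4.** *With probability $1-O(m^{-3})$ the following holds. For every set $A$ of points there is a set $D$ of points, disjoint from $A$, such that*

$$\Gamma|D|+\sum_{\substack{|L\cap A|=2\\ L\cap D=\emptyset}}w^A(L)\le\frac{1}{1-1/H}\left(\binom{|A|}2+4|A|\,\Gamma H^2\ln m\right). \tag{2}$$

*Proof.* The case $A=\emptyset$ is trivial. Fix $A$ with $|A|=a\ge1$, and put $\theta=H^{-2}$. There are at most $\binom a2$ lines with exactly two points in $A$. Initially each of them is *active* and has *value* $1$, and $D$ is empty.

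At a step $i$ with $x_i\in A$ we do nothing. At any other step, consider the active lines on which $i$ is early, and let $d$ be the sum of their values.

- If $d>\Gamma$, we add $x_i$ to $D$ and make these lines inactive. They keep their present values forever.
- If $d\le\Gamma$, we multiply their values by $(1-\theta)(1+\sigma_i)$.

Let $V_i$ be the sum of all values after step $i$, including those of the inactive lines. It changes only in the second case, and then by $-\theta d+(1-\theta)\sigma_id$. The number $d$ is determined by the earlier answers. With $\lambda=\theta/\Gamma$ we get in this case

$$\mathbb E\bigl[e^{\lambda(V_i-V_{i-1})}\mid\sigma_1,\dots,\sigma_{i-1}\bigr]\le e^{-\lambda\theta d+\lambda^2d^2/2}\le1.$$

By Markov's inequality, $V_T\le\binom a2+4a\Gamma H^2\ln m$ except with probability $m^{-4a}$. There are at most $m^a$ sets of size $a$. So this holds for all $A$ with probability $1-O(m^{-3})$.

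The inactive lines have total value at least $\Gamma|D|$, and all of them meet $D$. A line with two points in $A$ that misses $D$ has stayed active. Its value is therefore at least $(1-\theta)^hw^A(L)\ge(1-1/H)w^A(L)$. This proves (2). ∎

We call a sequence of answers *good* if the conclusions of Lemmata 3 and 4 hold. For $Z\subseteq Y$ we put

$$Q(Z)=\sum_{L:\,|L\cap Z|\le H}\ \ \sum_{\{y,y'\}\subseteq L\cap Z}w^{y,y'}(L),$$

where the inner sum is over two-element subsets.

**Lemma 5.** *For every good sequence and every $Z\subseteq Y$ we have $Q(Z)\le(1+o(1))\binom{|Z|}2+|Z|\,q/H$.*

*Proof.* Fix the answers, and assume $n=|Z|\ge2$. Form $A$ by keeping each point of $Z$ independently with probability $\rho$. Let $X$ be the sum of $w^A(L)$ over the lines with $|L\cap Z|\le H$ and $|L\cap A|=2$. Then

$$\mathbb EX\ge\rho^2(1-\rho H)\,Q(Z). \tag{3}$$

For a point $x$, let $X_x$ be the sum of $w(L)$ over the lines $L\ni x$ with $|L\cap Z|\le H$ that contain at least two points of $A\setminus\{x\}$. The lines through $x$ are disjoint outside $x$. So $X_x$ is a sum of independent variables with values in $[0,2^h]$. By Lemma 3,

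$$\mathbb EX_x\le\tfrac12\rho^2H^2\cdot3q\le\Gamma/6.$$

By the Chernoff bound, $X_x\le\Gamma$ for all $x$, except with probability $m2^{-\Gamma/2^h}$. Since $\Gamma/2^h\ge q^{\varepsilon/2}H^{-10}$, this probability decreases faster than any power of $q$. As $X\le mq$, the exceptional event contributes $o(\rho^2)$ to $\mathbb EX$.

Outside this event, take $D$ from Lemma 4. All points of $A$ are red, so $w^A\le w$. Since $D\cap A=\emptyset$, the lines through a point $x\in D$ contribute at most $X_x\le\Gamma$ to $X$. Thus $X$ is at most the left-hand side of (2). Taking expectations and using (3), we obtain

$$Q(Z)\le(1+o(1))\left(\binom n2+48\rho H^4nq\ln m\right)+o(1).$$

It remains to note that $\rho H^4\ln m=o(1/H)$. ∎

We can now show that the lines receiving $h$ queries carry almost no weight.

**Lemma 6.** *For every good sequence, $\sum_{L:\,k_T(L)\ge h}w(L)=o(q^2)$.*

*Proof.* For $y\in L\cap Y$, let $c(y,L)=1$ if $y$ was asked at a step early on $L$, and let $c(y,L)=2$ otherwise. For distinct $y,y'\in L\cap Y$ we then have

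$$w(L)\,c(y,L)=2w^y(L),\qquad w(L)\,c(y,L)\,c(y',L)=4w^{y,y'}(L). \tag{4}$$

Put $N(L)=\sum_{y\in L\cap Y}c(y,L)$. If $k_T(L)\ge h$ and $w(L)>0$, then the first $h$ queried points of $L$ are red, so $N(L)\ge h$. We show that, with respect to the weights $w$, the numbers $N(L)$ are concentrated around $\mu=T/q$.

By (4) and Lemma 3, the first moment is

$$\sum_Lw(L)N(L)=2\sum_{y\in Y}\sum_{L\ni y}w^y(L)=(1+o(1))Tq. \tag{5}$$

Call $L$ *heavy* if $|L\cap Y|>H$, and *light* otherwise. For $J=H,2H,4H,\dots$, let $\mathcal H_J$ be the set of lines with $J<|L\cap Y|\le2J$. Form $Z$ by keeping each point of $Y$ independently with probability $1/J$. A line $L\in\mathcal H_J$ contains exactly two points of $Z$ with probability at least $\frac12(1-1/J)^{2J}\ge1/32$. It then contributes at least $w(L)/4$ to $Q(Z)$. Hence Lemma 5 gives

$$\sum_{L\in\mathcal H_J}w(L)\le128\,\mathbb EQ(Z)\le128\Bigl(\frac{T^2}{J^2}+\frac{Tq}{JH}\Bigr).$$

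On $\mathcal H_J$ we have $N(L)\le4J$, and only $O(\log q)$ of these sets are nonempty. Therefore

$$\sum_{L\text{ heavy}}w(L)N(L)=O\Bigl(\frac{T^2+Tq\log q}H\Bigr)=o(Tq). \tag{6}$$

In particular, the heavy lines have total weight $o(Tq/H)=o(q^2)$.

For the light lines we use $c(y,L)^2\le2c(y,L)$. Then (4), (5) and Lemma 5 yield

$$\sum_{L\text{ light}}w(L)N(L)^2\le2\sum_Lw(L)N(L)+8Q(Y)\le(1+o(1))T^2,$$

because $|Y|=(\frac12+o(1))T$ and $q=o(T)$. Combining this with (5), (6) and Lemma 3, we get

$$\sum_{L\text{ light}}w(L)(N(L)-\mu)^2\le(1+o(1))T^2-2\mu(1-o(1))Tq+\mu^2(1+o(1))q^2=o(T^2).$$

For large $q$ we have $h-\mu\ge\varepsilon\mu/3$. So the light lines with $N(L)\ge h$ have total weight $o(T^2/\mu^2)=o(q^2)$. ∎

Now we hide the two lines. Choose an ordered pair $(L,L')$ of distinct lines uniformly at random, and let $z$ be their common point. Color $L\setminus\{z\}$ red and $L'\setminus\{z\}$ blue. Color all points outside $L\cup L'$ independently and uniformly. Whether a strategy asks $z$ does not depend on the color of $z$.

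**Lemma 7.** *Every strategy asks $z$ with probability $o(1)$.*

*Proof.* If $z$ is asked, then one of the following events occurs for some $i$.

(a) $x_i=z$, and $k_{i-1}(L),k_{i-1}(L')<h$.

(b) $z\notin\{x_1,\dots,x_i\}$, the point $x_i$ is the $h$-th queried point of $L$, and $k_i(L')<h$.

(c) The same as (b), with $L$ and $L'$ interchanged.

Fix $L$ and $L'$. Consider a sequence of $i$ answers during which $z$ is not asked and $k_i(L),k_i(L')\le h$. Its probability is $2^{-i}w_i(L)\bar w_i(L')$.

Let $\mathbb E$ refer to independent uniform answers, as before. Summing over all pairs of lines, we obtain

$$\Pr[\text{(a)}]\le\frac1{m(m-1)}\,\mathbb E\Bigl[\sum_{i=1}^T\Bigl(\sum_{L\ni x_i}w_{i-1}(L)\Bigr)\Bigl(\sum_{L'\ni x_i}\bar w_{i-1}(L')\Bigr)\Bigr].$$

The weight of a line does not change after its $h$-th point has been queried. Hence

$$\Pr[\text{(b)}]\le\frac1{m(m-1)}\,\mathbb E\Bigl[\Bigl(\sum_{L:\,k_T(L)\ge h}w(L)\Bigr)\max_{i\le T}\sum_{L'}\bar w_i(L')\Bigr].$$

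On good sequences, Lemmata 3 and 6 bound the two expressions in square brackets by $9Tq^2$ and $o(q^4)$, respectively. On all sequences both are at most $m^3$, and the sequences that are not good have probability $O(m^{-3})$. So both probabilities are $o(1)$. Event (c) is symmetric to (b). ∎

*Proof of Theorem 8.* Let $M$ be a total probabilistic QIM that asks at most $T$ queries on every function in $\mathcal U_m$. We let it abort rather than ask a further query. This does not change its behavior on $\mathcal U_m$.

For $s,t\ge1$ and a coloring $\chi$, let $f_{s,t,\chi}$ equal $2^s$ on the red points, $3^t$ on the blue points, and $0$ for $x\ge m$. Call $(\chi,\chi',z)$ *critical* if $\chi$ has a red line, $\chi'$ has a blue line, and the two colorings differ only at $z$.

Fix $s$ and $t$. By making its random choices in advance, we may view $M$ on the functions $f_{s,t,\chi}$ as a random decision tree on colorings. Repeated queries and queries $x\ge m$ can be dropped, and further queries can be appended. This turns each tree into a strategy. By Lemma 7 and averaging, there is a critical triple for which $M$ on $f_{s,t,\chi}$ asks $z$ with probability $o(1)$. This bound does not depend on $M$, $s$ or $t$.

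Here we use totality. Each $f_{s,t,\chi}$ is recursive, so by König's lemma the computation tree of $M$ on it is finite. Hence the probability of asking $z$ is a rational number computable from $s,t,\chi,z$. So from $s$ and $t$ we can compute a critical triple that minimizes it.

By Theorem 1 there are $s,t\ge1$ such that the triple computed from them satisfies

$$\varphi_s=f_{s,t,\chi}\qquad\text{and}\qquad\varphi_t=f_{s,t,\chi'}.$$

Both functions belong to $\mathcal U_m$, and they differ exactly at $z$. The paths of $M$ that do not ask $z$ are common to both functions. They have total probability $1-o(1)$, and none of them is correct for both.

Under Condition (3), these paths cannot output anything, so $M$ succeeds with probability $o(1)$. Without Condition (3), the two probabilities of success sum to at most $1+o(1)$. ∎

Theorems 6, 7 and 8 directly give the following corollary.

**Corollary 2.** *For every fixed $0<p<1$, the least number of queries with which a total QIM learns $\mathcal U_m$ with probability $p$ is $(1+o(1))\,q\log q$. For total deterministic QIMs it lies between $(1-o(1))\,q\log q$ and $1.07\,q\log q$ for large $q$.*

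## 4. Conclusions

We have determined how many queries it costs to require that a learner for $\mathcal U_m$ always halts. A partial QIM can let a program point to the monochromatic line, and then only has to check that line. A total QIM cannot wait for the program, and has to search the plane.

For a fixed probability of success $p\in(0,1)$, totality multiplies the number of queries by

$$(1+o(1))\,\frac{\log q}{1+p}.$$

It also turns a linear trade-off between queries and probability into a sharp threshold. None of the proofs uses coordinates, so the results apply to non-Desarguesian planes as well.

We have not determined the leading constant for total *deterministic* QIMs, which lies between $1$ and $1.07$. It remains open whether random choices save a constant fraction of the queries, and whether the answer depends on the plane.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

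[2] T. Beth, D. Jungnickel, and H. Lenz. *Design Theory*. Bibliographisches Institut, Mannheim, 1985.

[3] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoret. Comput. Sci.*, 25(2):193–220, 1983.

[4] D. P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[5] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. Comput.*, 82(3):231–246, 1989.

[6] M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms*, 21(3):618–628, 1996.

[7] R. Freivalds and T. Zeugmann. Active learning of classes of recursive functions by ultrametric algorithms. Technical Report TCS-TR-A-13-68, Hokkaido University, 2013. Conference version in *SOFSEM 2014*, LNCS 8327, pages 246–257. Springer, 2014.

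[8] E. M. Gold. Language identification in the limit. *Inform. Control*, 10(5):447–474, 1967.

[9] A. Khazraei, T. Kötzing, and K. Seidel. Learning half-spaces and other concept classes in the limit with iterative learners. arXiv:2010.03227, 2020.

[10] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41(2):167–172, 1982.

[11] D. Peleg and A. Wool. How to be an efficient snoop, or the probe complexity of quorum systems. *SIAM J. Discrete Math.*, 15(3):416–433, 2002.

[12] M. Z. Rácz and B. Schiffer. Finding a planted clique by adaptive probing. *ALEA Lat. Am. J. Probab. Math. Stat.*, 17:775–790, 2020.

[13] R. M. Smullyan. *Recursion Theory for Metamathematics*. Oxford University Press, 1993.

[14] T. Zeugmann and S. Zilles. Learning recursive functions: A survey. *Theoret. Comput. Sci.*, 397(1–3):4–56, 2008.
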